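# DeceFL Revisited: A One-Recursion Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Yuan et al. on DeceFL states that, for smooth and strongly convex losses, the disagreement between clients and the error of their average are both $O(1/t)$. This note derives both rates from one scalar recursion, under the same hypotheses and with an explicit constant. The error is measured from an explicit point that moves with the learning rate. This removes the need for a gradient bound, a separate consensus estimate or an analysis of fixed points. The constants printed in the original theorem are not valid in general, as two examples with two clients show. Their formulas become valid once a single quantity in them is replaced. They hold unchanged for a common initial model under one spectral condition, which every positive semidefinite mixing matrix satisfies.

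---

In decentralized learning, clients train a shared model by exchanging parameters with their neighbors only. The DeceFL algorithm of Yuan et al. [1] does this with the decentralized gradient iteration of Nedić and Ozdaglar [2] and a learning rate of order $1/t$. Theorem 1 of [1] asserts that every client then approaches the global minimizer at rate $O(1/t)$. There are two obstacles to a proof: strongly convex losses have unbounded gradients, and the global minimizer is not a fixed point of the iteration.

Earlier work meets these obstacles in two ways. The first is to bound the trajectory, then the disagreement, and then the error of the average. K. Yuan, Ling and Yin [3] did so for a constant learning rate. Choi and Kim [4] did so for diminishing rates, allowing nonconvex local losses but a narrower range of rates than [1]. The second way, the simplest known to me, is the contraction framework of Larsson and Michelusi [5]. There the update contracts toward a fixed point, whose distance from the minimizer is bounded separately. When the learning rate varies, the fixed point moves and its drift must be estimated too, as in [6], [7]. For a constant rate and a variant of the iteration, Versini, Mangold and Dieuleveut [8] recently expanded the fixed point to first order.

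Both routes need intermediate results about an object that is known only implicitly, either the trajectory or the curve of fixed points.

Here that object is replaced by a point given by a formula. The results are: 1) a short proof: both rates follow from one recursion, for every initial condition, mixing matrix and learning rate allowed in [1]; 2) a correction: the theorem is false with its printed constants, so it cannot be proved verbatim; 3) the printed constants: their formulas always hold after one replacement, and hold unchanged under two further conditions, neither of which can simply be dropped.

## The proposed convergence analysis

### A. Problem formulation

There are $K$ clients with losses $F_k:\mathbb R^n\to\mathbb R$, and $w^*$ minimizes $F=\frac1K\sum_kF_k$. For $\mathbf w=[w_1;\dots;w_K]$ put
$$f(\mathbf w)=\sum_kF_k(w_k),\qquad \bar w=\frac1K\sum_kw_k,\qquad \mathbf w^*=\mathbf 1\otimes w^*.$$
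A $K\times K$ matrix acts on $\mathbb R^{Kn}$ through its Kronecker product with $I_n$. Let $J=\frac1K\mathbf 1\mathbf 1^T$ and $P=I-J$, so that $P\mathbf w=\mathbf w-\mathbf 1\otimes\bar w$. Starting from any $\mathbf w(0)$, DeceFL is the iteration
$$\mathbf w(t+1)=T_t(\mathbf w(t)),\qquad T_t(x)=Wx-\eta_t\nabla f(x). \tag{1}$$
The hypotheses are those of [1].

**Assumption 1.** Each $F_k$, and hence $F$ and $f$, is $L$-smooth and $\mu$-strongly convex with $\mu>0$. The matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\lambda=\|W-J\|<1$. The learning rate satisfies
$$\eta_t=\frac{\delta}{t+\Gamma},\qquad \delta>\frac1\mu,\qquad \Gamma>\frac{\lambda}{1-\lambda},\qquad \frac\delta\Gamma\le\frac1L. \tag{2}$$

It follows that $\Gamma>1$ and $\mu\eta_t\le1$. Write $\nu$ for the least eigenvalue of $W$, so that $\nu\ge-\lambda>-1$. The aim is to prove, for all $t\ge0$,
$$\|\mathbf w(t)-\mathbf 1\otimes\bar w(t)\|\le\frac{\zeta}{t+\Gamma},\qquad \|\bar w(t)-w^*\|\le\frac{\tilde\zeta}{t+\Gamma}. \tag{3}$$
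The constants printed in [1] are
$$\zeta=\max\Big\{\Gamma\|P\mathbf w(0)\|,\ \frac{\delta G}{\frac{\Gamma}{\Gamma+1}-\lambda}\Big\},\qquad
\tilde\zeta=\max\Big\{\Gamma\|\bar w(0)-w^*\|,\ \frac{L\delta\zeta}{(\mu\delta-1)\sqrt K}\Big\}, \tag{4}$$
with $G=\sqrt{2L\varepsilon_0}$ and $\varepsilon_0=f(\mathbf w(0))-\min f$.

### B. The proposed reference point

Let $g=\nabla f(\mathbf w^*)$. Optimality of $w^*$ means $Jg=0$, so $\|W^jg\|\le\lambda^j\|g\|$. We may therefore define
$$u=\sum_{j\ge0}W^jg,\qquad z_t=\mathbf w^*-\eta_tu. \tag{5}$$
Then $\|u\|\le\|g\|/(1-\lambda)$ and $(I-W)u=g$, and consequently
$$z_t=Wz_t-\eta_tg. \tag{6}$$
One step of (1) moves $\mathbf w^*$ by $\eta_t\|g\|$. By (6), it moves $z_t$ by only $O(\eta_t^2)$. An error of this size is small enough for the contraction of $T_t$ to give the rate $1/t$ directly.

To state the constant, put
$$b=\delta(L\delta+1)\|u\|,\qquad \kappa_t=\max\{0,\ (L+\mu)\eta_t-1-\nu\},\qquad M=\prod_{t\ge0}(1+2\kappa_t).$$
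Only finitely many $\kappa_t$ are nonzero, and $M=1$ if $(L+\mu)\eta_0\le1+\nu$.

**Theorem 1.** *Under Assumption 1, for every $\mathbf w(0)$ and every $t\ge0$,*
$$\|\mathbf w(t)-\mathbf w^*\|\le\frac{C}{t+\Gamma},\qquad C=\delta\|u\|+M\max\Big\{\Gamma\|\mathbf w(0)-z_0\|,\ \frac{b}{\mu\delta-1}\Big\}. \tag{7}$$
*In particular, (3) holds with $\zeta=C$ and $\tilde\zeta=C/\sqrt K$.*

*Proof:* Section S1 of the Supplementary Information below. ∎

This is the full convergence claim. The next theorem is needed only to obtain the particular formulas (4).

**Theorem 2.** *Let Assumption 1 hold.*

*(a) The bounds (3) hold with the constants (4) whenever $G\ge\sup_t\|\nabla f(\mathbf w(t))\|$. The value $G=\|g\|+LC/\Gamma$ always qualifies.*

*(b) The printed value $G=\sqrt{2L\varepsilon_0}$ qualifies if*
$$w_1(0)=\dots=w_K(0)\qquad\text{and}\qquad \delta L+1\le(\Gamma+1)(1+\nu). \tag{8}$$

*Proof:* Sections S2 and S3. ∎

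If $W$ is positive semidefinite, the second condition in (8) follows from $\delta L\le\Gamma$.

### C. An illustrative example

Take $K=2$, $n=1$, $0<|\omega|<1$, and
$$F_1(w)=\tfrac12(w-1)^2,\qquad F_2(w)=\tfrac12(w+1)^2,\qquad W=\frac12\begin{pmatrix}1+\omega&1-\omega\\1-\omega&1+\omega\end{pmatrix}.$$
Then $L=\mu=1$, $w^*=0$, $\lambda=|\omega|$ and $\nu=\omega$. From $\mathbf w(0)=(y_0,-y_0)$ the iterates are $(y_t,-y_t)$, where
$$y_{t+1}=\omega y_t+\eta_t(1-y_t). \tag{9}$$
Since $\varepsilon_0=(1-y_0)^2$, the first bound in (3) with its printed constant reads
$$(t+\Gamma)|y_t|\le\max\Big\{\Gamma|y_0|,\ \frac{\delta|1-y_0|}{\frac{\Gamma}{\Gamma+1}-\lambda}\Big\}. \tag{10}$$

*1) Different initial models.* Let $\omega=\frac12$, $\delta=\Gamma=2$ and $y_0=1$. Each client starts at its own minimizer, as in the consensus example of [1]. Assumption 1 and the second condition in (8) hold. Recursion (9) gives $y_1=\frac12$ and $y_2=\frac7{12}$. At $t=2$, (10) says $\frac73\le2$, which is false.

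*2) A negative eigenvalue.* Let $\omega=-\frac12$, $\delta=\Gamma>1$ and $y_0=0$. Assumption 1 and the first condition in (8) hold. As $\Gamma\to\infty$ with $t$ fixed, $\eta_t\to1$, and so
$$(y_1,\dots,y_6)\to\big(1,\,-\tfrac12,\,\tfrac74,\,-\tfrac{13}8,\,\tfrac{55}{16},\,-\tfrac{133}{32}\big).$$
Thus $|y_6|>4.1$ for large $\Gamma$, whereas the bound that (10) puts on $|y_6|$ tends to $2$.

Moreover, $\frac34\le\eta_t\le1$ for $t\le\Gamma/3$. In that range (9) gives $|y_{t+1}|-4\ge\frac54(|y_t|-4)$. Hence every valid $\zeta$ is exponentially large in $\Gamma$. This is a transient form of the instability found for constant learning rates in [3, Section 2.1].

*3) The spectral threshold.* For $y_0=0$ and any admissible $\omega,\delta,\Gamma$, (9) gives
$$y_2=\frac{\eta_0}{\Gamma+1}\big[(\Gamma+1)(1+\omega)-(\delta+1)\big].$$
If the second condition in (8) fails, then $y_2<0$, and so $\|\nabla f(\mathbf w(2))\|=\sqrt2\,(1-y_2)>\sqrt{2L\varepsilon_0}$.

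*4) Summary.* The printed constants can fail when either condition in (8) is omitted. In the generality of Assumption 1, a factor such as $M$ that can be exponentially large is unavoidable. The spectral condition is sharp for the gradient bound in Theorem 2(b).

## Discussions

The proof of Theorem 1 consists of identity (6), the known Lipschitz estimate for a gradient step, and one induction. Compared with [4], it has no boundedness theorem, no coupled recursions and no estimates of convolution sums. Compared with the fixed-point route, it needs no result on the existence, bias or drift of a fixed point. The corresponding quantities are $\eta_t\|u\|$ and $(\eta_t-\eta_{t+1})\|u\|$ by definition. The hypothesis $\Gamma>\lambda/(1-\lambda)$ is used only in Theorem 2.

Several ingredients are borrowed. The contraction estimate appears in [5]. The vector $-\eta_tu$ is the analogue for (1) of the first-order disagreement term in [8]. Correcting an iterate by a solution of a Poisson equation such as $(I-W)u=g$ is classical in stochastic approximation [9]. Induction on a bound $c/(t+\Gamma)$ is standard; see [10]. Section S2 is the usual splitting into disagreement and average [3], [4]. Section S3 adapts the penalty function of [3, Theorem 1], which gives the bound $\sqrt{2L\varepsilon_0}$ for a constant learning rate. What this note adds is the use of $z_t$ in place of the fixed point, the rescaling step that carries the gradient bound over to the rates (2), and the correction of the printed statement.

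Three limitations remain. First, (8) is sufficient for the printed constants, but is not claimed to describe every instance in which they hold. Second, only a fixed mixing matrix is treated, as in Theorem 1 of [1]. Finally, I did not have access to the supplement of [1]. The examples concern the theorem as stated in the main text of the arXiv version, and the comparison of proofs is with [3]–[7].

## Materials and Methods

**Textbook inequalities**

The only results used without proof are the following [11, Section 2.1]. For a differentiable function $\psi$, let $R_\psi(x,d)=\psi(x+d)-\psi(x)-\langle\nabla\psi(x),d\rangle$. Then $\psi$ is convex and $\beta$-smooth if and only if $0\le R_\psi(x,d)\le\frac\beta2\|d\|^2$ for all $x,d$. In that case
$$\|\nabla\psi(x+d)-\nabla\psi(x)\|^2\le\beta\langle\nabla\psi(x+d)-\nabla\psi(x),d\rangle, \tag{11}$$
$$\|\nabla\psi(x)\|^2\le2\beta\,(\psi(x)-\inf\psi). \tag{12}$$
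If $\psi$ is $\mu$-strongly convex, $\psi(0)=0$ and $0\le r\le1$, then
$$\psi(rp)\le r\psi(p)-\tfrac\mu2r(1-r)\|p\|^2. \tag{13}$$

**Lipschitz constant of a gradient step**

**Lemma 1.** *Let $h$ be $L$-smooth and $\mu$-strongly convex, let $S$ be symmetric with $\sigma I\preceq S\preceq I$, and let $\eta>0$. Then $x\mapsto Sx-\eta\nabla h(x)$ is Lipschitz with constant $q=\max\{1-\eta\mu,\ \eta L-\sigma\}$.*

*Proof:* The map is the gradient of $\varphi(x)=\frac12\langle x,Sx\rangle-\eta h(x)$, and $|R_\varphi(x,d)|\le\frac q2\|d\|^2$. So (11) applies to $\varphi+\frac q2\|\cdot\|^2$ with $\beta=2q$. Writing $\Delta=\nabla\varphi(x+d)-\nabla\varphi(x)$, it gives $\|\Delta+qd\|^2\le2q\langle\Delta+qd,d\rangle$, that is, $\|\Delta\|^2\le q^2\|d\|^2$. ∎

**A scalar inequality**

From now on $s=t+\Gamma$. If $0\le a\le(\mu\delta-1)c$, then
$$(1-\mu\eta_t)\frac cs+\frac a{s^2}\le\frac{c(s-1)}{s^2}\le\frac c{s+1}. \tag{14}$$

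## Supplementary Information

### S1. Proof of Theorem 1

Let $e_t=\|\mathbf w(t)-z_t\|$. By (1), (5) and (6),
$$\mathbf w(t+1)-z_{t+1}=\big[T_t(\mathbf w(t))-T_t(z_t)\big]-\eta_t\big[\nabla f(z_t)-\nabla f(\mathbf w^*)\big]-(\eta_t-\eta_{t+1})u.$$
By Lemma 1, the first term has norm at most $(1-\mu\eta_t+\kappa_t)e_t$. The other two have norms at most $L\eta_t^2\|u\|$ and $\delta\|u\|/s^2$. Hence
$$e_{t+1}\le(1-\mu\eta_t+\kappa_t)\,e_t+\frac b{s^2}.$$
Suppose $e_t\le c/s$ with $c\ge b/(\mu\delta-1)$. Then (14) and $s\ge1$ give
$$e_{t+1}\le\frac c{s+1}+\frac{\kappa_tc}{s}\le\frac{(1+2\kappa_t)\,c}{s+1}.$$
Starting from $c_0=\max\{\Gamma e_0,\ b/(\mu\delta-1)\}$, induction yields $e_t\le Mc_0/s$. Adding $\|z_t-\mathbf w^*\|=\delta\|u\|/s$ proves (7). Both bounds in (3) follow, since
$$\|\mathbf w-\mathbf w^*\|^2=\|P\mathbf w\|^2+K\|\bar w-w^*\|^2.\qquad∎$$

### S2. Proof of Theorem 2(a)

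Smoothness and (7) give $\|\nabla f(\mathbf w(t))\|\le\|g\|+LC/\Gamma$, so this value qualifies.

Now let $G$ be any bound on the gradients along the trajectory. By (4), both bounds in (3) hold at $t=0$. Suppose they hold at time $t$. Since $PW=(W-J)P$,
$$\|P\mathbf w(t+1)\|\le\frac{\lambda\zeta+\delta G}{s}\le\frac{\Gamma}{\Gamma+1}\cdot\frac\zeta s\le\frac\zeta{s+1}.$$
Averaging (1) shows that $\bar w(t+1)$ differs from $\bar w(t)-\eta_t\nabla F(\bar w(t))$ by at most
$$\frac{\eta_tL}{K}\sum_k\|w_k(t)-\bar w(t)\|\le\frac{\eta_tL}{\sqrt K}\|P\mathbf w(t)\|.$$
Lemma 1 with $S=I$, $\sigma=1$ and $h=F$, followed by (14), then gives
$$\|\bar w(t+1)-w^*\|\le(1-\mu\eta_t)\frac{\tilde\zeta}{s}+\frac{L\delta\zeta}{\sqrt K\,s^2}\le\frac{\tilde\zeta}{s+1}.\qquad∎$$

### S3. Proof of Theorem 2(b)

By (12), it suffices to show that $f(\mathbf w(t))\le f(\mathbf w(0))$ for all $t\ge1$. Since the initial model is common and $W\mathbf 1=\mathbf 1$, we may translate so that $\mathbf w(0)=0$. Subtracting a constant, we may also assume $f(0)=0$. For $t\ge1$ put
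$$B_t=s(I-W)-P,\qquad E_t(x)=\delta f(x)+\tfrac12\langle x,B_tx\rangle.$$

On the range of $J$ we have $B_t=0$ and $\delta L\le\Gamma\le s-1$. On the range of $P$, the eigenvalues of $B_t$ are at least $s(1-\lambda)-1>0$ by (2), and at most $s(1-\nu)-1\le2(s-1)-\delta L$ by (8). Therefore
$$B_t\succeq0,\qquad \delta LI+B_t\preceq(s-1)(2I-J).$$
By the first relation, it suffices to prove $E_t(\mathbf w(t))\le0$. By the second and the smoothness of $f$,
$$E_t(x+d)\le E_t(x)+\langle\nabla E_t(x),d\rangle+(s-1)\big(\|d\|^2-\tfrac12\|Jd\|^2\big). \tag{15}$$

For $t=1$, take $x=0$ and $d=\mathbf w(1)$. Then $\nabla E_1(0)=\delta\nabla f(0)=-\Gamma d$ and $s-1=\Gamma$, so (15) gives $E_1(\mathbf w(1))\le0$.

For the step from $t\ge1$ to $t+1$, put $x=\mathbf w(t)$ and $r=1-1/s$. Write $\mathbf w(t+1)=rp$ and $d=p-x$. Multiplying (1) by $s$ gives $\nabla E_t(x)=Jx-(s-1)d$. Substituting this and $Jx=Jp-Jd$ into (15),
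$$E_t(p)-E_t(x)\le\langle Jp,Jd\rangle-\frac{s+1}2\|Jd\|^2\le\frac{\|Jp\|^2}{2s}. \tag{16}$$
Rescaling $p$ by $r$ cancels this increase. Indeed, (13) and $\mu\delta>1$ give
$$\delta f(rp)\le r\Big(\delta f(p)-\frac{\|p\|^2}{2s}\Big),$$
and $I-W\succeq0$ gives
$$rB_{t+1}=\Big(s-\frac1s\Big)(I-W)-\Big(1-\frac1s\Big)P\preceq B_t+\frac Ps.$$
Combining these with $\|p\|^2-\|Pp\|^2=\|Jp\|^2$ and (16), we obtain
$$E_{t+1}(\mathbf w(t+1))\le r\Big(E_t(p)-\frac{\|Jp\|^2}{2s}\Big)\le rE_t(\mathbf w(t))\le0.\qquad∎$$
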